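\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ran}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[The rate of divergence in joint eigen-decomposition]{On the exact rate of divergence in joint eigen-decomposition of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Approximate joint diagonalization of $K$ matrices of size $n\times n$ is commonly carried out by minimizing an off-diagonal cost-functional. This functional is known to diverge at every nonzero rank-deficient matrix, provided that the matrices share no nontrivial invariant subspace. We find the rate of divergence. For every tuple, every nonzero rank-deficient point and every vanishing singular value, we determine the sharp exponent, and the leading constant up to a factor $n^2$. This yields a global lower bound by the best possible power of the condition number. We then compute the worst exponent at each rank for almost every complex tuple. For $K\geq3$, the best power of the condition number is $2/L$, where $L$ is the least integer with $1+K+\dots+K^L\geq 2n-1$. For pairs with $n\geq3$ one has instead $L=\lceil\log_2(n+1)\rceil$. A final section treats real and self-adjoint matrices.
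\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $n\geq2$, and let $\A=(A_1,\dots,A_K)$ be a tuple in $\mathbb{M}(n,\F)$, the $n\times n$ matrices over $\F$. In source separation, tensor decomposition and frequency estimation, one looks for a basis in which all the $A_k$ are nearly diagonal. A standard approach is to minimize
\begin{equation}\label{functional}
f_\A(Q)=\frac12\sum_{k=1}^K\sum_{i\neq j}\left|(Q^{-1}A_kQ)_{ij}\right|^2
\end{equation}
over $Q\in GL(n,\F)$. The outcome is only useful if $Q$ is reasonably far from singular, so one needs to know how strongly $f_\A$ penalizes ill-conditioned matrices.

Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite[Theorem 2.1]{TFLWC} proved that $f_\A$ diverges at every nonzero rank-deficient matrix exactly when the $A_k$ share no nontrivial invariant subspace. They also showed that this holds for almost every tuple when $K\geq2$. Their theorem underpins the algorithms in \cite{TCW}. Falkowski and Lidgren \cite{FL} extended the underlying criterion to Hilbert space operators, and characterized the linear maps that can replace the deletion of the diagonal. These results decide whether the functional diverges, but they do not give the sharp rate, or a quantitative bound on the condition number $\kappa(Q)$ in terms of $f_\A(Q)$.

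We prove two theorems. The first applies to an arbitrary tuple, and gives the exact order of the slowest divergence at a rank-deficient point $Z$, measured against any singular value that vanishes there. The exponent is $2/\ell$, where $\ell$ counts the steps that the Krylov spaces of $\Ran Z$ need to reach a prescribed dimension. As a consequence, there is an integer $L_1(\A)$, finite under the hypothesis of \cite{TFLWC}, such that
\[
\inf_Q\ \frac{1+f_\A(Q)}{\kappa(Q)^\alpha}>0\quad\Longleftrightarrow\quad \alpha\leq\frac{2}{L_1(\A)}.
\]
The second theorem computes this integer, and its analogue for points of each rank $r$, for almost every complex tuple and all $n,K\geq2$. The answer is not always the one suggested by counting equations and unknowns. There is a second obstruction, coming from eigenvectors of linear combinations of the matrices, and we prove that there is no third.

Related questions have been studied in other fields. Estimating the distortion of a norm by letting short products of an irreducible family act on a vector is the idea behind the quasi-controllability measure of Kozyakin, Kuznetsov and Pokrovskii \cite{KKP,Koz}. The constant in our Corollary \ref{global} is a Euclidean variant of that measure. The number $L_1(\A)$ is the index of primitivity, in the sense of \cite{SPWC}, of the map $X\mapsto X+\sum_kA_kXA_k^*$. For generic complex tuples, the work of Klep and \v{S}penko \cite{KS} (see also \cite{JC}) gives $L_1\leq2\lceil\log_Kn\rceil$, while Azoff's bound on the dimension of transitive matrix spaces \cite{Az} gives $1+K+\dots+K^{L_1}\geq2n-1$. For fixed $K$ these differ asymptotically by a factor of two, and Theorem \ref{generic} closes the gap. The part of that theorem which concerns products of length one is contained in Reineke's work on dimension expanders \cite[Proposition 3.4]{Re}. The smallest case of the second obstruction, $K=2$ and $n=4$, is the phenomenon found by Pati \cite{Pa} and studied further by Davidson and Djokovi\'c \cite{DD}.

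Section \ref{sec2} contains the local and global rates for a fixed tuple. In Section \ref{sec3} we evaluate the exponents for tuples drawn from an absolutely continuous distribution, and Section \ref{sec4} adapts this to real and self-adjoint matrices.

\section{Growth near rank-deficient points}\label{sec2}

We write $\sigma_1(Q)\geq\dots\geq\sigma_n(Q)$ for the singular values, $\kappa=\sigma_1/\sigma_n$, and $\|\cdot\|$ for the Frobenius norm. Inequalities between self-adjoint matrices refer to the semidefinite order, and limits $Q\to Z$ are taken within $GL(n,\F)$. A tuple is \emph{irreducible} if it has no common nontrivial invariant subspace.

For a word $w=k_1\cdots k_d$ in the letters $1,\dots,K$, put $|w|=d$ and $A_w=A_{k_1}\cdots A_{k_d}$, with $A_\emptyset=I$. The Krylov spaces of a subspace $\M\subseteq\F^n$ are
\[
\K_d(\M)=\operatorname{span}\{A_wx:\ |w|\leq d,\ x\in\M\},\qquad d\geq0.
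\]
Since $\K_{d+1}(\M)=\K_d(\M)+\sum_kA_k\K_d(\M)$, they increase strictly until they reach the smallest common invariant subspace containing $\M$. We also use the order-preserving linear map
\[
\Phi(X)=\sum_{k=1}^KA_kXA_k^*,\qquad\text{for which}\quad\Phi^d(X)=\sum_{|w|=d}A_wXA_w^*.
\]

Let $Z$ have rank $r$, and let $1\leq r<j\leq n$. Define
\[
\ell_j(Z)=\min\{d:\ \dim\K_d(\Ran Z)\geq j\}\in\{1,\dots,j-r\}\cup\{\infty\}.
\]
Suppose that $\ell=\ell_j(Z)$ is finite. Let $h=\dim\K_{\ell-1}(\Ran Z)$, and let $P$ be the orthogonal projection onto $\mathcal N=\K_{\ell-1}(\Ran Z)^\perp$. The matrix $P\Phi^\ell(ZZ^*)P$ has range $P\K_\ell(\Ran Z)$, whose dimension is at least $j-h\geq1$. Its $(j-h)$-th largest eigenvalue is therefore positive, and we denote it by $\gamma_j(Z)$. The Courant--Fischer theorem on $\mathcal N$ gives
\begin{equation}\label{gamma}
\gamma_j(Z)=\min_{\substack{\mathcal Y\subseteq\mathcal N\\ \dim\mathcal Y=n-j+1}}\ \max_{\substack{u\in\mathcal Y\\ \|u\|=1}}u^*\Phi^\ell(ZZ^*)u.
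\end{equation}

\begin{theorem}\label{main}
Let $\A$ be any tuple, let $Z$ have rank $r$, let $1\leq r<j\leq n$, and put $\ell=\ell_j(Z)$.
\begin{enumerate}
\item[(i)] If $\ell<\infty$, then
\[
\frac1{2n}\,\gamma_j(Z)^{1/\ell}\ \leq\ \liminf_{Q\to Z}\ \sigma_j(Q)^{2/\ell}f_\A(Q)\ \leq\ \frac n2\,\gamma_j(Z)^{1/\ell}.
\]
\item[(ii)] If $\ell=\infty$, then $\liminf_{Q\to Z}\omega(\sigma_j(Q))f_\A(Q)=0$ for every positive function $\omega$ with $\lim_{x\to0^+}\omega(x)=0$.
\end{enumerate}
\end{theorem}

If $\Ran Z$ is not a common invariant subspace, then $\ell_{r+1}(Z)=1$, and hence $f_\A(Q)\geq c\,\sigma_{r+1}(Q)^{-2}\geq c\,\|Q-Z\|^{-2}$ near $Z$ for some $c>0$. Thus the case $j=r+1$ already contains the divergence statement of \cite{TFLWC}. The case $j=n$ measures $f_\A$ against the distance to the set of all singular matrices.

The proof uses two lemmas. Let $J\diamond D$ be the matrix $D$ with its diagonal set to zero, and put
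\[
S(Q)=\sum_{k=1}^K\|Q^{-1}A_kQ\|^2,\qquad \theta=\sum_{k=1}^K\sum_{i=1}^n|\lambda_i(A_k)|^2,
\]
where the $\lambda_i$ are the complex eigenvalues, counted with multiplicity. The first lemma is a consequence of L\'aszl\'o's bound for the distance to the normal matrices \cite{La}. We include the short argument.

\begin{lemma}\label{offdiag}
For all invertible $Q$ we have $2f_\A(Q)\leq S(Q)\leq\theta+2nf_\A(Q)$.
\end{lemma}

\begin{proof}
The left inequality is clear. For the right one, it suffices to show that every complex matrix $D$ satisfies
\begin{equation}\label{laszlo}
\|D\|^2\leq\sum_i|\lambda_i(D)|^2+n\|J\diamond D\|^2.
\end{equation}
Take a Schur form $U^*DU=\Lambda+N$, with $\Lambda$ diagonal and $N$ strictly upper triangular. The matrix $X=U^*(D-J\diamond D)U$ is normal. Comparing the sums of the first $m$ diagonal entries of $XX^*$ and $X^*X$ gives $\sum_{i\leq m<j}|x_{ij}|^2=\sum_{i\leq m<j}|x_{ji}|^2$. Summing over $m=1,\dots,n-1$, we see that the strictly upper and lower triangular parts of $X$ satisfy $\|X_+\|^2\leq(n-1)\|X_-\|^2$. Hence
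\begin{align*}
\|N\|^2&\leq\big(\|N-X_+\|+\sqrt{n-1}\,\|X_-\|\big)^2\leq n\big(\|N-X_+\|^2+\|X_-\|^2\big)\\
&\leq n\|\Lambda+N-X\|^2=n\|J\diamond D\|^2.
\end{align*}
As $\|D\|^2=\|\Lambda\|^2+\|N\|^2$, this proves \eqref{laszlo}.
\end{proof}

The second lemma removes the inverse of $Q$ from the problem.

\begin{lemma}\label{order}
Let $Q$ be invertible. Then $\Phi^d(QQ^*)\leq S(Q)^dQQ^*$ for all $d\geq0$. Conversely, if $\Phi(QQ^*)\leq tQQ^*$, then $f_\A(Q)\leq nt/2$.
\end{lemma}

\begin{proof}
With $D_k=Q^{-1}A_kQ$ and $T=\sum_kD_kD_k^*$, we have $\Phi(QQ^*)=QTQ^*$ and $\operatorname{tr}T=S(Q)$. Since $0\leq T\leq S(Q)I$, the first claim holds for $d=1$, and it follows for all $d$ because $\Phi$ preserves order. In the second claim the hypothesis says that $T\leq tI$, so $2f_\A(Q)\leq\operatorname{tr}T\leq nt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the lower bound in (i). Let $Q_m\to Z$, put $s_m=\sigma_j(Q_m)$, and suppose that $s_m^{2/\ell}f_\A(Q_m)\to c<\infty$. Since $j>r$ we have $s_m\to0$, so Lemma \ref{offdiag} gives
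\[
\limsup_{m\to\infty}s_m^{2/\ell}S(Q_m)\leq2nc.
\]
Let the columns of $Y_m$ be orthonormal left singular vectors of $Q_m$ belonging to $\sigma_j,\dots,\sigma_n$. After passing to a subsequence, $Y_m$ converges to a matrix $Y$ with $n-j+1$ orthonormal columns. By Lemma \ref{order},
\[
0\leq Y_m^*\Phi^d(Q_mQ_m^*)Y_m\leq S(Q_m)^ds_m^2I=\big(s_m^{2/\ell}S(Q_m)\big)^d\,s_m^{2-2d/\ell}I.
\]
For $0\leq d<\ell$ the right side tends to zero. Thus $Y^*A_wZ=0$ whenever $|w|<\ell$, which means that $\Ran Y\subseteq\mathcal N$. For $d=\ell$ we obtain $Y^*\Phi^\ell(ZZ^*)Y\leq(2nc)^\ell I$. Now \eqref{gamma} yields $\gamma_j(Z)\leq(2nc)^\ell$, as required.

For the remaining claims we construct paths along which $f_\A$ grows slowly. We use the series from Rota's similarity theorem \cite{Ro}, in its form for several operators \cite{Po}. For $t$ larger than the operator norm of $\Phi$ and $\varepsilon\geq0$, let
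\[
G_{t,\varepsilon}=\sum_{d=0}^\infty t^{-d}\,\Phi^d(ZZ^*+\varepsilon I).
\]
Write $Z=(ZZ^*)^{1/2}U$ with $U\in\mathbb M(n,\F)$ unitary, and put $Q_{t,\varepsilon}=G_{t,\varepsilon}^{1/2}U$. This matrix is invertible for $\varepsilon>0$, and it tends to $Z$ as $t\to\infty$ and $\varepsilon\to0$. Moreover
\[
\Phi(G_{t,\varepsilon})=t(G_{t,\varepsilon}-ZZ^*-\varepsilon I)\leq tG_{t,\varepsilon},
\]
so Lemma \ref{order} shows that
\begin{equation}\label{path}
f_\A(Q_{t,\varepsilon})\leq nt/2\qquad\text{for all }\varepsilon>0.
\end{equation}

If $\ell<\infty$, take $\varepsilon=t^{-\ell-1}$. Since $P\Phi^d(ZZ^*)P=0$ for $d<\ell$, we have
\[
PG_{t,\varepsilon}P=t^{-\ell}P\Phi^\ell(ZZ^*)P+O(t^{-\ell-1}).
\]
Apply the Courant--Fischer theorem to $G_{t,\varepsilon}$, with a subspace attaining the minimum in \eqref{gamma} as test space. This gives $\sigma_j(Q_{t,\varepsilon})^2\leq t^{-\ell}(\gamma_j(Z)+O(1/t))$, which together with \eqref{path} proves the upper bound in (i).

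If $\ell=\infty$, the range of $G_{t,0}$ lies in $\bigcup_d\K_d(\Ran Z)$, which has dimension less than $j$. So for fixed $t$ we have $\sigma_j(Q_{t,\varepsilon})\to0$ as $\varepsilon\to0$. Choose $0<\varepsilon(t)\leq1/t$ so that $\omega(\sigma_j(Q_{t,\varepsilon(t)}))\leq t^{-2}$. Then (ii) follows from \eqref{path}.
\end{proof}

To pass to a global estimate, define for $1\leq r<n$
\[
L_r(\A)=\max\{\ell_n(Z):\ \operatorname{rank}Z=r\}.
\]
This is the least $d$ such that $\K_d(\M)=\F^n$ for all $r$-dimensional subspaces $\M$, or $\infty$ if there is no such $d$. If $\A$ is irreducible, then $L_r(\A)\leq n-r$.

\begin{corollary}\label{global}
Let $L=L_r(\A)$ and $\alpha>0$. There is a constant $c>0$ such that
\begin{equation}\label{power}
1+f_\A(Q)\geq c\left(\frac{\sigma_r(Q)}{\sigma_n(Q)}\right)^{\alpha}\qquad\text{for all }Q\in GL(n,\F)
\end{equation}
if and only if $\alpha\leq2/L$. More precisely, if $L<\infty$ then
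\begin{equation}\label{explicit}
\left(\frac{\sigma_r(Q)}{\sigma_n(Q)}\right)^2\leq\frac1\delta\sum_{d=0}^L\big(\theta+2nf_\A(Q)\big)^d,\qquad
\delta=\min_{u,\Pi}\sum_{d=0}^Lu^*\Phi^d(\Pi)u>0,
\end{equation}
where $u$ runs over unit vectors and $\Pi$ over orthogonal projections of rank $r$.
\end{corollary}

\begin{proof}
Let $L<\infty$. The sum defining $\delta$ vanishes only if $u\perp\K_L(\Ran\Pi)=\F^n$, so $\delta>0$ by compactness. Given $Q$, let $\Pi$ project onto the span of its first $r$ left singular vectors, and let $u$ be the last one. Then $\sigma_r(Q)^2\Pi\leq QQ^*$, and Lemma \ref{order} gives
\[
\sigma_r(Q)^2\,u^*\Phi^d(\Pi)u\leq S(Q)^d\sigma_n(Q)^2.
\]
Summing over $d$ and using Lemma \ref{offdiag}, we get \eqref{explicit}, and hence \eqref{power} for $\alpha\leq2/L$.

Now let $\alpha>2/L$, where $L=\infty$ is allowed, and choose $Z$ of rank $r$ with $\ell_n(Z)=L$. Theorem \ref{main} gives $\liminf_{Q\to Z}\sigma_n(Q)^\alpha(1+f_\A(Q))=0$, whereas $\sigma_r(Q)\to\sigma_r(Z)>0$. So \eqref{power} fails.
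\end{proof}

For irreducible $\A$ and $r=1$, inequality \eqref{explicit} bounds the condition number of every iterate of a descent method in terms of the initial cost. The exponent $2/(n-1)$ is then always admissible in \eqref{power}, and irreducibility alone gives nothing better. Indeed, let $A_1$ be diagonal with distinct entries, and let $A_2$ be tridiagonal with nonzero entries next to the diagonal. A common invariant subspace is spanned by coordinate vectors, and with $e_i$ it contains the neighbours of $e_i$, so the pair is irreducible. On the other hand $\K_d(\F e_1)=\operatorname{span}(e_1,\dots,e_{d+1})$ for $d<n$, so $L_1=n-1$.

\section{The exponent with probability one}\label{sec3}

Typical tuples behave much better than the last example. From now on $K\geq2$. Let $N_d=1+K+\dots+K^d$ be the number of words of length at most $d$, with $N_{-1}=0$. For $1\leq r<n$, consider the following two conditions on an integer $d\geq1$:
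\begin{align}
&r(N_d-n+r)\leq n-1,\label{condA}\\
&r(K^d-n+r)\leq K-1\quad\text{and}\quad d\geq2.\label{condB}
\end{align}
Let $L(n,K,r)$ be the least $d\geq1$ for which neither of them holds.

\begin{theorem}\label{generic}
Let $\F=\C$ and $1\leq r<n$. Every tuple satisfies $L_r(\A)\geq L(n,K,r)$. If $\A$ is drawn from an absolutely continuous distribution on $\mathbb M(n,\C)^K$, then with probability one
\[
L_r(\A)=L(n,K,r).
\]
In particular, with probability one the largest $\alpha$ for which $(1+f_\A)/\kappa^\alpha$ is bounded away from zero is $2/L(n,K,1)$, and
\begin{equation}\label{rankone}
L(n,K,1)=\begin{cases}
\min\{d:\ N_d\geq2n-1\}&\text{if }K\geq3\text{ or }n=2,\\
\lceil\log_2(n+1)\rceil&\text{if }K=2\text{ and }n\geq3.
\end{cases}
\end{equation}
\end{theorem}

For instance, quadratic growth in $\kappa$ holds almost surely when $K\geq2n-2$, and for no complex tuple when $K<2n-2$. For five random $10\times10$ matrices the sharp lower bound is linear in $\kappa$.

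\begin{proof}
Over either field, put
\[
\mu_d(\A)=\min_{v\neq0}\ \dim\K_d(\F v),\qquad \A^*=(A_1^*,\dots,A_K^*).
\]
A vector $u$ is orthogonal to $\K_d(\M)$ if and only if $\M$ is orthogonal to all $A_w^*u$ with $|w|\leq d$. Therefore
\begin{equation}\label{dual}
L_r(\A)>d\quad\Longleftrightarrow\quad\mu_d(\A^*)\leq n-r.
\end{equation}
By Lemma \ref{exist} below, the right side holds for every tuple when $1\leq d<L(n,K,r)$. By Lemma \ref{count} below, it fails for almost every tuple when $d=L(n,K,r)$. This proves the first two claims, and the statement about $\alpha$ follows from Corollary \ref{global}.

It remains to verify \eqref{rankone}. For $r=1$, condition \eqref{condA} reads $N_d\leq2n-2$, and \eqref{condB} reads $n\geq K^d-K+1$ with $d\geq2$. If $n=2$, both fail at $d=1$. If $K\geq3$ and \eqref{condB} holds, put $x=N_{d-1}\geq K+1$. Then $K^d-K=(K-1)(x-1)$ and $N_d=Kx+1$, so
\[
2n-2-N_d\geq(K-2)x-2K+1\geq K^2-3K-1.
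\]
The middle expression is nonnegative unless $K=3$ and $d=2$, in which case it equals $-1$. Hence \eqref{condB} implies \eqref{condA}, except when $K=3$, $d=2$ and $n=7$.
\end{proof}

\end{document}The draft above is incomplete and misreads the second condition in its last paragraph: for $r=1$ it is $n\ge K^d-K+2$, so there is no exception at $n=7$. The complete, corrected paper below replaces it.

\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ran}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[The rate of divergence in joint eigen-decomposition]{On the exact rate of divergence in joint eigen-decomposition of matrices}

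\begin{document}

\begin{abstract}
Approximate joint diagonalization of $K$ matrices of size $n\times n$ is commonly carried out by minimizing an off-diagonal cost-functional. This functional is known to diverge at every nonzero rank-deficient matrix, provided that the matrices share no nontrivial invariant subspace. We find the rate of divergence. For every tuple, every nonzero rank-deficient point and every vanishing singular value, we determine the sharp exponent, and the leading constant up to a factor $n^2$. This yields a global lower bound by the best possible power of the condition number. We then compute the worst exponent at each rank for almost every complex tuple. For $K\geq3$, the best power of the condition number is $2/L$, where $L$ is the least integer with $1+K+\dots+K^L\geq 2n-1$. For pairs with $n\geq3$ one has instead $L=\lceil\log_2(n+1)\rceil$. A final section treats real and self-adjoint matrices.
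\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $n\geq2$, and let $\A=(A_1,\dots,A_K)$ be a tuple in $\mathbb{M}(n,\F)$, the $n\times n$ matrices over $\F$. In source separation, tensor decomposition and frequency estimation, one looks for a basis in which all the $A_k$ are nearly diagonal. A standard approach is to minimize
\begin{equation}\label{functional}
f_\A(Q)=\frac12\sum_{k=1}^K\sum_{i\neq j}\left|(Q^{-1}A_kQ)_{ij}\right|^2
\end{equation}
over $Q\in GL(n,\F)$. The outcome is only useful if $Q$ is reasonably far from singular, so one needs to know how strongly $f_\A$ penalizes ill-conditioned matrices.

Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite[Theorem 2.1]{TFLWC} proved that $f_\A$ diverges at every nonzero rank-deficient matrix exactly when the $A_k$ share no nontrivial invariant subspace. They also showed that this holds for almost every tuple when $K\geq2$. Their theorem underpins the algorithms in \cite{TCW}. Falkowski and Lidgren \cite{FL} extended the underlying criterion to Hilbert space operators, and characterized the linear maps that can replace the deletion of the diagonal. These results decide whether the functional diverges, but they do not give the sharp rate, or a quantitative bound on the condition number $\kappa(Q)$ in terms of $f_\A(Q)$.

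We prove two theorems. The first applies to an arbitrary tuple, and gives the exact order of the slowest divergence at a rank-deficient point $Z$, measured against any singular value that vanishes there. The exponent is $2/\ell$, where $\ell$ counts the steps that the Krylov spaces of $\Ran Z$ need to reach a prescribed dimension. As a consequence, under the hypothesis of \cite{TFLWC} there is an integer $L_1(\A)\leq n-1$ such that
\[
\inf_Q\ \frac{1+f_\A(Q)}{\kappa(Q)^\alpha}>0\quad\Longleftrightarrow\quad \alpha\leq\frac{2}{L_1(\A)}.
\]
The second theorem computes this integer, and its analogue for points of each rank $r$, for almost every complex tuple and all $n,K\geq2$. The answer is not always the one suggested by counting equations and unknowns. There is a second obstruction, coming from eigenvectors of linear combinations of the matrices, and we prove that these two determine the exponent.

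Related questions have been studied in other fields. Estimating the distortion of a norm by letting short products of an irreducible family act on a vector is the idea behind the quasi-controllability measure of Kozyakin, Kuznetsov and Pokrovskii \cite{KKP,Koz}. The constant in our Corollary \ref{global} is a Euclidean variant of that measure. The number $L_1(\A)$ is the index of primitivity, in the sense of \cite{SPWC}, of the map $X\mapsto X+\sum_kA_kXA_k^*$. For generic complex tuples, the work of Klep and \v{S}penko \cite{KS} (see also \cite{JC}) gives $L_1\leq2\lceil\log_Kn\rceil$, while Azoff's bound on the dimension of transitive matrix spaces \cite{Az} gives $1+K+\dots+K^{L_1}\geq2n-1$. For fixed $K$ these differ asymptotically by a factor of two, and Theorem \ref{generic} closes the gap. The part of that theorem which concerns products of length one is contained in Reineke's work on dimension expanders \cite[Proposition 3.4]{Re}. The case $K=2$, $n=4$ of the second obstruction is the phenomenon found by Pati \cite{Pa} and studied further by Davidson and Djokovi\'c \cite{DD}.

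Section \ref{sec2} contains the local and global rates for a fixed tuple. In Section \ref{sec3} we evaluate the exponents for tuples drawn from an absolutely continuous distribution, and Section \ref{sec4} adapts this to real and self-adjoint matrices.

\section{Growth near rank-deficient points}\label{sec2}

We write $\sigma_1(Q)\geq\dots\geq\sigma_n(Q)$ for the singular values, $\kappa=\sigma_1/\sigma_n$, and $\|\cdot\|$ for the Frobenius norm. Inequalities between self-adjoint matrices refer to the semidefinite order, and limits $Q\to Z$ are taken within $GL(n,\F)$. A tuple is \emph{irreducible} if it has no common nontrivial invariant subspace.

For a word $w=k_1\cdots k_d$ in the letters $1,\dots,K$, put $|w|=d$ and $A_w=A_{k_1}\cdots A_{k_d}$, with $A_\emptyset=I$. The Krylov spaces of a subspace $\M\subseteq\F^n$ are
\[
\K_d(\M)=\operatorname{span}\{A_wx:\ |w|\leq d,\ x\in\M\},\qquad d\geq0.
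\]
Since $\K_{d+1}(\M)=\K_d(\M)+\sum_kA_k\K_d(\M)$, they increase strictly until they reach the smallest common invariant subspace containing $\M$. We also use the order-preserving linear map
\[
\Phi(X)=\sum_{k=1}^KA_kXA_k^*,\qquad\text{for which}\quad\Phi^d(X)=\sum_{|w|=d}A_wXA_w^*.
\]

Let $Z$ have rank $r$, and let $1\leq r<j\leq n$. Define
\[
\ell_j(Z)=\min\{d:\ \dim\K_d(\Ran Z)\geq j\}\in\{1,\dots,j-r\}\cup\{\infty\}.
\]
Suppose that $\ell=\ell_j(Z)$ is finite. Let $h=\dim\K_{\ell-1}(\Ran Z)$, and let $P$ be the orthogonal projection onto $\mathcal N=\K_{\ell-1}(\Ran Z)^\perp$. The matrix $P\Phi^\ell(ZZ^*)P$ has range $P\K_\ell(\Ran Z)$, whose dimension is at least $j-h\geq1$. Its $(j-h)$-th largest eigenvalue is therefore positive, and we denote it by $\gamma_j(Z)$. The Courant--Fischer theorem on $\mathcal N$ gives
\begin{equation}\label{gamma}
\gamma_j(Z)=\min_{\substack{\mathcal Y\subseteq\mathcal N\\ \dim\mathcal Y=n-j+1}}\ \max_{\substack{u\in\mathcal Y\\ \|u\|=1}}u^*\Phi^\ell(ZZ^*)u.
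\end{equation}

\begin{theorem}\label{main}
Let $\A$ be any tuple, let $Z$ have rank $r$, let $1\leq r<j\leq n$, and put $\ell=\ell_j(Z)$.
\begin{enumerate}
\item[(i)] If $\ell<\infty$, then
\[
\frac1{2n}\,\gamma_j(Z)^{1/\ell}\ \leq\ \liminf_{Q\to Z}\ \sigma_j(Q)^{2/\ell}f_\A(Q)\ \leq\ \frac n2\,\gamma_j(Z)^{1/\ell}.
\]
\item[(ii)] If $\ell=\infty$, then $\liminf_{Q\to Z}\omega(\sigma_j(Q))f_\A(Q)=0$ for every positive function $\omega$ with $\lim_{x\to0^+}\omega(x)=0$.
\end{enumerate}
\end{theorem}

If $\Ran Z$ is not a common invariant subspace, then $\ell_{r+1}(Z)=1$, and hence $f_\A(Q)\geq c\,\sigma_{r+1}(Q)^{-2}\geq c\,\|Q-Z\|^{-2}$ near $Z$ for some $c>0$. Thus the case $j=r+1$ already contains the divergence statement of \cite{TFLWC}. The case $j=n$ measures $f_\A$ against the distance to the set of all singular matrices.

The proof uses two lemmas. Let $J\diamond D$ be the matrix $D$ with its diagonal set to zero, and put
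\[
S(Q)=\sum_{k=1}^K\|Q^{-1}A_kQ\|^2,\qquad \theta=\sum_{k=1}^K\sum_{i=1}^n|\lambda_i(A_k)|^2,
\]
where the $\lambda_i$ are the complex eigenvalues, counted with multiplicity. The first lemma plays the role of \cite[Lemma 2.2]{TFLWC}. It is a consequence of L\'aszl\'o's bound for the distance to the normal matrices \cite{La}, and we include the short argument.

\begin{lemma}\label{offdiag}
For all invertible $Q$ we have $2f_\A(Q)\leq S(Q)\leq\theta+2nf_\A(Q)$.
\end{lemma}

\begin{proof}
The left inequality is clear. For the right one, it suffices to show that every complex matrix $D$ satisfies
\begin{equation}\label{laszlo}
\|D\|^2\leq\sum_i|\lambda_i(D)|^2+n\|J\diamond D\|^2.
\end{equation}
Take a Schur form $U^*DU=\Lambda+N$, with $\Lambda$ diagonal and $N$ strictly upper triangular. The matrix $X=U^*(D-J\diamond D)U$ is normal. Comparing the sums of the first $m$ diagonal entries of $XX^*$ and $X^*X$ gives $\sum_{i\leq m<j}|x_{ij}|^2=\sum_{i\leq m<j}|x_{ji}|^2$. Summing over $m=1,\dots,n-1$, we see that the strictly upper and lower triangular parts of $X$ satisfy $\|X_+\|^2\leq(n-1)\|X_-\|^2$. Hence
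\begin{align*}
\|N\|^2&\leq\big(\|N-X_+\|+\sqrt{n-1}\,\|X_-\|\big)^2\leq n\big(\|N-X_+\|^2+\|X_-\|^2\big)\\
&\leq n\|\Lambda+N-X\|^2=n\|J\diamond D\|^2.
\end{align*}
As $\|D\|^2=\|\Lambda\|^2+\|N\|^2$, this proves \eqref{laszlo}.
\end{proof}

The second lemma removes the inverse of $Q$ from the problem.

\begin{lemma}\label{order}
Let $Q$ be invertible. Then $\Phi^d(QQ^*)\leq S(Q)^dQQ^*$ for all $d\geq0$. Conversely, if $\Phi(QQ^*)\leq tQQ^*$, then $f_\A(Q)\leq nt/2$.
\end{lemma}

\begin{proof}
With $D_k=Q^{-1}A_kQ$ and $T=\sum_kD_kD_k^*$, we have $\Phi(QQ^*)=QTQ^*$ and $\operatorname{tr}T=S(Q)$. Since $0\leq T\leq S(Q)I$, the first claim holds for $d=1$, and it follows for all $d$ because $\Phi$ preserves order. In the second claim the hypothesis says that $T\leq tI$, so $2f_\A(Q)\leq\operatorname{tr}T\leq nt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with the lower bound in (i). Let $Q_m\to Z$, put $s_m=\sigma_j(Q_m)$, and suppose that $s_m^{2/\ell}f_\A(Q_m)\to c<\infty$. Since $j>r$ we have $s_m\to0$, so Lemma \ref{offdiag} gives
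\[
\limsup_{m\to\infty}s_m^{2/\ell}S(Q_m)\leq2nc.
\]
Let the columns of $Y_m$ be orthonormal left singular vectors of $Q_m$ belonging to $\sigma_j,\dots,\sigma_n$. After passing to a subsequence, $Y_m$ converges to a matrix $Y$ with $n-j+1$ orthonormal columns. By Lemma \ref{order},
\[
0\leq Y_m^*\Phi^d(Q_mQ_m^*)Y_m\leq S(Q_m)^ds_m^2I=\big(s_m^{2/\ell}S(Q_m)\big)^d\,s_m^{2-2d/\ell}I.
\]
For $0\leq d<\ell$ the right side tends to zero. Thus $Y^*A_wZ=0$ whenever $|w|<\ell$, which means that $\Ran Y\subseteq\mathcal N$. For $d=\ell$ we obtain $Y^*\Phi^\ell(ZZ^*)Y\leq(2nc)^\ell I$. Now \eqref{gamma} yields $\gamma_j(Z)\leq(2nc)^\ell$, as required.

For the remaining claims we construct paths along which $f_\A$ grows slowly. We use the series from Rota's similarity theorem \cite{Ro}, in its form for several operators \cite{Po}. For $t$ larger than the operator norm of $\Phi$ and $\varepsilon\geq0$, let
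\[
G_{t,\varepsilon}=\sum_{d=0}^\infty t^{-d}\,\Phi^d(ZZ^*+\varepsilon I).
\]
Write $Z=(ZZ^*)^{1/2}U$ with $U\in\mathbb M(n,\F)$ unitary, and put $Q_{t,\varepsilon}=G_{t,\varepsilon}^{1/2}U$. This matrix is invertible for $\varepsilon>0$, and it tends to $Z$ as $t\to\infty$ and $\varepsilon\to0$. Moreover
\[
\Phi(G_{t,\varepsilon})=t(G_{t,\varepsilon}-ZZ^*-\varepsilon I)\leq tG_{t,\varepsilon},
\]
so Lemma \ref{order} shows that
\begin{equation}\label{path}
f_\A(Q_{t,\varepsilon})\leq nt/2\qquad\text{for all }\varepsilon>0.
\end{equation}

If $\ell<\infty$, take $\varepsilon=t^{-\ell-1}$. Since $P\Phi^d(ZZ^*)P=0$ for $d<\ell$, we have
\[
PG_{t,\varepsilon}P=t^{-\ell}P\Phi^\ell(ZZ^*)P+O(t^{-\ell-1}).
\]
Apply the Courant--Fischer theorem to $G_{t,\varepsilon}$, with a subspace attaining the minimum in \eqref{gamma} as test space. This gives $\sigma_j(Q_{t,\varepsilon})^2\leq t^{-\ell}(\gamma_j(Z)+O(1/t))$, which together with \eqref{path} proves the upper bound in (i).

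If $\ell=\infty$, the range of $G_{t,0}$ lies in $\bigcup_d\K_d(\Ran Z)$, which has dimension less than $j$. So for fixed $t$ we have $\sigma_j(Q_{t,\varepsilon})\to0$ as $\varepsilon\to0$. Choose $0<\varepsilon(t)\leq1/t$ so that $\omega(\sigma_j(Q_{t,\varepsilon(t)}))\leq t^{-2}$. Then (ii) follows from \eqref{path}.
\end{proof}

To pass to a global estimate, define for $1\leq r<n$
\[
L_r(\A)=\max\{\ell_n(Z):\ \operatorname{rank}Z=r\}.
\]
This is the least $d$ such that $\K_d(\M)=\F^n$ for all $r$-dimensional subspaces $\M$, or $\infty$ if there is no such $d$. If $\A$ is irreducible, then $L_r(\A)\leq n-r$.

\begin{corollary}\label{global}
Let $L=L_r(\A)$ and $\alpha>0$. There is a constant $c>0$ such that
\begin{equation}\label{power}
1+f_\A(Q)\geq c\left(\frac{\sigma_r(Q)}{\sigma_n(Q)}\right)^{\alpha}\qquad\text{for all }Q\in GL(n,\F)
\end{equation}
if and only if $\alpha\leq2/L$. More precisely, if $L<\infty$ then
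\begin{equation}\label{explicit}
\left(\frac{\sigma_r(Q)}{\sigma_n(Q)}\right)^2\leq\frac1\delta\sum_{d=0}^L\big(\theta+2nf_\A(Q)\big)^d,\qquad
\delta=\min_{u,\Pi}\sum_{d=0}^Lu^*\Phi^d(\Pi)u>0,
\end{equation}
where $u$ runs over unit vectors and $\Pi$ over orthogonal projections of rank $r$.
\end{corollary}

\begin{proof}
Let $L<\infty$. The sum defining $\delta$ vanishes only if $u\perp\K_L(\Ran\Pi)=\F^n$, so $\delta>0$ by compactness. Given $Q$, let $\Pi$ project onto the span of its first $r$ left singular vectors, and let $u$ be the last one. Then $\sigma_r(Q)^2\Pi\leq QQ^*$, and Lemma \ref{order} gives
\[
\sigma_r(Q)^2\,u^*\Phi^d(\Pi)u\leq S(Q)^d\sigma_n(Q)^2.
\]
Summing over $d$ and using Lemma \ref{offdiag}, we get \eqref{explicit}, and hence \eqref{power} for $\alpha\leq2/L$.

Now let $\alpha>2/L$, where $L=\infty$ is allowed, and choose $Z$ of rank $r$ with $\ell_n(Z)=L$. Theorem \ref{main} gives $\liminf_{Q\to Z}\sigma_n(Q)^\alpha(1+f_\A(Q))=0$, whereas $\sigma_r(Q)\to\sigma_r(Z)>0$. So \eqref{power} fails.
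\end{proof}

For irreducible $\A$ and $r=1$, inequality \eqref{explicit} bounds the condition number of every iterate of a descent method in terms of the initial cost. The exponent $2/(n-1)$ is then always admissible in \eqref{power}, and irreducibility alone gives nothing better. Indeed, let $A_1$ be diagonal with distinct entries, and let $A_2$ be tridiagonal with nonzero entries next to the diagonal. A common invariant subspace is spanned by coordinate vectors, and with $e_i$ it contains the neighbours of $e_i$, so the pair is irreducible. On the other hand $\K_d(\F e_1)=\operatorname{span}(e_1,\dots,e_{d+1})$ for $d<n$, so $L_1=n-1$.

\section{The exponent with probability one}\label{sec3}

Typical tuples behave much better than the last example. From now on $K\geq2$. Let $N_d=1+K+\dots+K^d$ be the number of words of length at most $d$, with $N_{-1}=0$. For $1\leq r<n$, consider the following two conditions on an integer $d\geq1$:
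\begin{align}
&r(N_d-n+r)\leq n-1,\label{condA}\\
&r(K^d-n+r)\leq K-1\quad\text{and}\quad d\geq2.\label{condB}
\end{align}
Let $L(n,K,r)$ be the least $d\geq1$ for which neither of them holds.

\begin{theorem}\label{generic}
Let $\F=\C$ and $1\leq r<n$. Every tuple satisfies $L_r(\A)\geq L(n,K,r)$. If $\A$ is drawn from an absolutely continuous distribution on $\mathbb M(n,\C)^K$, then with probability one
\[
L_r(\A)=L(n,K,r).
\]
In particular, with probability one the largest $\alpha$ for which $(1+f_\A)/\kappa^\alpha$ is bounded away from zero is $2/L(n,K,1)$, and
\begin{equation}\label{rankone}
L(n,K,1)=\begin{cases}
\min\{d:\ N_d\geq2n-1\}&\text{if }K\geq3\text{ or }n=2,\\
\lceil\log_2(n+1)\rceil&\text{if }K=2\text{ and }n\geq3.
\end{cases}
\end{equation}
\end{theorem}

For instance, a lower bound quadratic in $\kappa$ holds almost surely when $K\geq2n-2$, and for no complex tuple when $K<2n-2$. For five random $10\times10$ matrices the sharp lower bound is linear in $\kappa$.

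\begin{proof}
Over either field, put
\[
\mu_d(\A)=\min_{v\neq0}\ \dim\K_d(\F v),\qquad \A^*=(A_1^*,\dots,A_K^*).
\]
A vector $u$ is orthogonal to $\K_d(\M)$ if and only if $\M$ is orthogonal to all $(A_w)^*u$ with $|w|\leq d$. Therefore
\begin{equation}\label{dual}
L_r(\A)>d\quad\Longleftrightarrow\quad\mu_d(\A^*)\leq n-r.
\end{equation}
By Lemma \ref{count} below, the right side fails for almost every tuple when $d=L(n,K,r)$. By Lemma \ref{exist} below, it holds for every tuple when $1\leq d<L(n,K,r)$. This proves the first two claims, and the statement about $\alpha$ follows from Corollary \ref{global}.

It remains to verify \eqref{rankone}. For $r=1$, condition \eqref{condA} reads $N_d\leq2n-2$, and \eqref{condB} reads $n\geq K^d-K+2$ with $d\geq2$. If $n=2$, both fail at $d=1$. If $K\geq3$ and \eqref{condB} holds, put $x=N_{d-1}\geq K+1$. Then $K^d-K=(K-1)(x-1)$ and $N_d=Kx+1$, so
\[
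2n-2-N_d\geq(K-2)x-2K+3\geq K^2-3K+1>0.
\]
Thus \eqref{condB} implies \eqref{condA} in this case. Finally, let $K=2$ and $n\geq3$. Then \eqref{condA} holds for $d=1$. For $d\geq2$ the two conditions read $2^d<n$ and $2^d\leq n$, so both fail exactly when $2^d\geq n+1$.
\end{proof}

The first of the two lemmas starts from a dimension count of the kind used for general representations of quivers \cite{Sc}. Its main point is that, for a typical tuple, the vectors $A_wv$ with $|w|<d$ satisfy essentially at most one relation if $\K_d(\F v)\neq\F^n$. We state it so that it also covers the space $\mathbb H(n,\F)$ of self-adjoint matrices.

\begin{lemma}\label{count}
Let $\F$ be $\R$ or $\C$, and let $\mathbb V$ be $\mathbb M(n,\F)$ or $\mathbb H(n,\F)$. For almost every $\A\in\mathbb V^K$, the following holds for all $d\geq1$ and $1\leq r<n$: if $\mu_d(\A)\leq n-r$, then \eqref{condA} or \eqref{condB} is satisfied.
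\end{lemma}

\begin{proof}
Fix integers $0=h_{-1}<h_0<\dots<h_d<h_{d+1}=n$, and put $n_i=h_i-h_{i-1}$ and $\beta=\dim_\R\F$. The flags $V_0\subset\dots\subset V_d\subset\F^n$ with $\dim V_i=h_i$ form a manifold of real dimension $\beta\sum_{i=0}^dh_in_{i+1}$. For a given flag, consider the condition
\begin{equation}\label{hess}
A_kV_i\subseteq V_{i+1}\qquad(0\leq i<d,\ 1\leq k\leq K).
\end{equation}
In an orthonormal basis adapted to the flag, it says that $\sum_{i=0}^dh_{i-1}n_{i+1}$ specified entries of each $A_k$ vanish. These lie strictly below the diagonal, so the conditions are independent for both choices of $\mathbb V$. The pairs of a flag and a tuple satisfying \eqref{hess} thus form a smooth vector bundle of real dimension $\dim_\R\mathbb V^K+\beta E$, where
\[
E=\sum_{i=0}^d(h_i-Kh_{i-1})\,n_{i+1}.
\]
If $E<0$, its projection to $\mathbb V^K$ is a null set. In the same way, the tuples with a common invariant subspace of dimension $0<m<n$ are the image of a manifold of dimension $\dim_\R\mathbb V^K-\beta(K-1)m(n-m)$, and form a null set. There are finitely many choices of dimensions. Hence almost every $\A$ is irreducible and admits flags satisfying \eqref{hess} only with $E\geq0$. Fix such a tuple.

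Suppose that $v\neq0$ and $\dim\K_d(\F v)\leq n-r$, and put $V_i=\K_i(\F v)$ for $0\leq i\leq d$. By irreducibility these spaces increase strictly. They satisfy \eqref{hess}, with $h_0=1$ and $n_{d+1}\geq r$. Setting $R_i=1+Kh_{i-1}-h_i$, we get
\begin{equation}\label{budget}
0\leq E=\sum_{i=0}^d(1-R_i)\,n_{i+1}.
\end{equation}
For $i<d$, the space $V_{i+1}$ is spanned by $V_i$ and the images under $A_1,\dots,A_K$ of a complement of $V_{i-1}$ in $V_i$, where $V_{-1}=0$. So $R_{i+1}-R_i=Kn_i-n_{i+1}\geq0$, and
\[
0=R_0\leq R_1\leq\dots\leq R_d.
\]
We distinguish three cases.

If $R_{d-1}\geq2$, the terms in \eqref{budget} with $i\leq d-2$ sum to at most $h_{d-1}-1$. The term with $i=d-1$ is at most $-n_d$, and the last term is at most $1-R_d=n_d-(K-1)h_{d-1}$. Then $E\leq(2-K)h_{d-1}-1<0$, so this case does not occur.

If $R_{d-1}=0$, then $h_i=N_i$ for $i<d$, so $R_d=N_d-h_d\geq N_d-n+r$. Here \eqref{budget} reads $R_dn_{d+1}\leq n-1$. Since $R_d\geq0$ and $n_{d+1}\geq r$, this gives \eqref{condA}.

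If $R_{d-1}=1$, let $p$ be the first index with $R_p=1$. Then $1\leq p\leq d-1$, and in particular $d\geq2$. We have $h_{p-1}=N_{p-1}$ and $h_i=Kh_{i-1}$ for $p\leq i\leq d-1$. With $y=K^{d-p+1}\geq K^2$, this gives
\[
h_p=KN_{p-1}=K+K^2N_{p-2},\qquad Kh_{d-1}=yN_{p-1}=K^d+yN_{p-2}.
\]
Now \eqref{budget} reads $(R_d-1)n_{d+1}\leq h_p-1$, where $R_d-1=Kh_{d-1}-h_d\geq0$. Therefore
\[
r\,(K^d+yN_{p-2}-n+r)\leq(R_d-1)\,n_{d+1}\leq K-1+K^2N_{p-2}.
\]
Since $ry\geq K^2$, condition \eqref{condB} follows.
\end{proof}

A nonnegative dimension count does not by itself produce a vector with small Krylov spaces. The second lemma shows that over $\C$ such a vector exists in both cases.

\begin{lemma}\label{exist}
Let $\F=\C$, $d\geq1$ and $1\leq r<n$. If \eqref{condA} or \eqref{condB} holds, then $\mu_d(\A)\leq n-r$ for every $\A\in\mathbb M(n,\C)^K$.
\end{lemma}

\begin{proof}
Put $s=n-r$. Assume first \eqref{condA}. We may suppose that $N_d>s$, as otherwise there is nothing to prove. The $n\times N_d$ matrices of rank at most $s$ form an algebraic cone of codimension $r(N_d-s)\leq n-1$. The linear map $v\mapsto(A_wv)_{|w|\leq d}$ is injective, so its image has dimension $n$. Two projective varieties in $\mathbb P^m(\C)$ intersect when their dimensions add up to at least $m$, so the image contains a nonzero point of the cone. This is the claim.

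Assume now \eqref{condB}. Let $\W$ consist of the empty word and the words of length at most $d$ whose rightmost letter is not $1$. It has $1+(K-1)N_{d-1}=K^d$ elements. If $v$ is an eigenvector of $A_1-\sum_{k\geq2}c_kA_k$ with eigenvalue $\lambda$, then $A_{w1}v=\lambda A_wv+\sum_{k\geq2}c_kA_{wk}v$ for every word $w$. Induction on the length gives
\begin{equation}\label{span}
\K_d(\C v)=\operatorname{span}\{A_wv:\ w\in\W\}.
\end{equation}
This settles the case $K^d\leq s$. So let $\rho=K^d-s\geq1$, and note that $r\rho\leq K-1$.

The set $\{\A:\mu_d(\A)\leq s\}$ is the projection of a Zariski closed subset of $\mathbb M(n,\C)^K\times\mathbb P^{n-1}(\C)$. By the main theorem of elimination theory it is Zariski closed. It is therefore enough to show that it contains a Euclidean neighbourhood of one tuple $\mathcal B$, which we now construct.

\emph{The tuple $\mathcal B$.} Let $a$ range over $\{1,\dots,r\}$ and $b$ over $\{2,\dots,\rho+1\}\subseteq\{2,\dots,K\}$. Let $p_b=b2\cdots2\in\W$ have length $d$, and let $\W_0$ be $\W$ with these $\rho$ words removed. Then $|\W_0|=s$, so we can label the standard basis of $\C^n$ as
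\[
e_w\quad(w\in\W_0),\qquad y_1,\dots,y_r.
\]
We also set $e_{p_b}=0$. Since $d\geq2$, the set $\W_0$ contains $(K-1)K^{d-1}-\rho\geq K-1\geq r\rho$ words of length $d$. We can thus choose $r\rho$ distinct basis vectors $g_{ab}$ among the $e_w$ with $w\in\W_0$ and $|w|=d$. We also choose $r\rho$ distinct letters $k(a,b)\in\{2,\dots,K\}$. For $k\geq2$, define
\[
B_ke_w=e_{kw}\quad(|w|<d),\qquad B_kg_{ab}=\delta_{k2}\,g_{ab}+\delta_{kb}\,y_a,
\]
and let $B_k$ vanish on the other basis vectors, including all $y_a$. Define further
\[
B_1e_\emptyset=0,\qquad B_1e_w=e_{1w}\quad(1\leq|w|<d),\qquad B_1g_{ab}=e_{k(a,b)}.
\]
The last two rules give an injective partial map on the set of basis vectors other than $e_\emptyset$. We complete $B_1$ by extending it to a permutation of that set. Then $0$ is a simple eigenvalue of $B_1$, and
\begin{equation}\label{base}
B_we_\emptyset=e_w\quad(w\in\W_0),\qquad B_{p_b}e_\emptyset=0.
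\end{equation}

\emph{Perturbation.} Let $z=(z_{ab})\in\C^{r\times\rho}$. For $(\A,z)$ near $(\mathcal B,0)$, the matrix $A_1-\sum_{a,b}z_{ab}A_{k(a,b)}$ has a holomorphic eigenvalue $\lambda(\A,z)$ and eigenvector $v(\A,z)$, equal to $0$ and $e_\emptyset$ at $(\mathcal B,0)$. We normalize the $e_\emptyset$-coordinate of $v$ to be $1$. Differentiating the eigenvalue equation at $(\mathcal B,0)$ gives
\[
B_1\frac{\partial v}{\partial z_{ab}}-e_{k(a,b)}=\frac{\partial\lambda}{\partial z_{ab}}\,e_\emptyset.
\]
The left side has no $e_\emptyset$-component, so both sides vanish. By the normalization, $\partial v/\partial z_{ab}=g_{ab}$.

Write the $n\times K^d$ matrix with columns $A_wv(\A,z)$, $w\in\W$, as
\[
X=\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix},
\]
with the rows split into the $e_w$ and the $y_a$, and the columns into $\W_0$ and the $p_b$. By \eqref{base}, at $(\mathcal B,0)$ we have $X_{11}=I$ and the other blocks vanish. Nearby, $X$ has rank $s$ exactly when the $r\times\rho$ matrix
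\[
F(\A,z)=X_{22}-X_{21}X_{11}^{-1}X_{12}
\]
is zero. At $(\mathcal B,0)$ we have $F=0$, and the derivative of $F$ equals that of $X_{22}$. So column $b'$ of $\partial F/\partial z_{ab}$ consists of the $y$-coordinates of
\[
B_{b'}B_2^{d-1}g_{ab}=B_{b'}(g_{ab}+\delta_{2b}\,y_a)=\delta_{b'2}\,g_{ab}+\delta_{b'b}\,y_a.
\]
In other words, $\partial F/\partial z$ is the identity on $\C^{r\times\rho}$. By the implicit function theorem, every $\A$ near $\mathcal B$ admits a $z$ with $F(\A,z)=0$. By \eqref{span}, the corresponding eigenvector satisfies $\dim\K_d(\C v)=s$, which completes the proof.
\end{proof}

\section{Remarks on the real and self-adjoint cases}\label{sec4}

The results of Section \ref{sec2} hold for every tuple over either field, so only the almost sure value of $L_r$ needs discussion. For self-adjoint tuples we continue to let $Q$ range over all of $GL(n,\F)$, since unitary matrices cannot approach a rank-deficient point.

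\begin{proposition}\label{variants}
Let $K\geq2$, $1\leq r<n$ and $L=L(n,K,r)$. Let $\A$ be drawn from an absolutely continuous distribution on $\mathbb V^K$.
\begin{enumerate}
\item[(i)] If $\F=\C$ and $\mathbb V$ is $\mathbb H(n,\C)$ or $\mathbb M(n,\R)$, then $L_r(\A)=L$ with probability one.
\item[(ii)] If $\F=\R$ and $\mathbb V$ is $\mathbb M(n,\R)$ or $\mathbb H(n,\R)$, then $L_r(\A)\in\{L-1,L\}$ with probability one.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The bound $L_r\geq L$ holds for all tuples by Theorem \ref{generic}. For $\mathbb H(n,\C)$, the opposite bound follows from Lemma \ref{count} and \eqref{dual}. For $\mathbb M(n,\R)$, recall that the complex tuples with $\mu_L\leq n-r$ form a Zariski closed set, which is proper by Lemma \ref{count}. A nonzero polynomial vanishes only on a null set of real points, so \eqref{dual} applies again.

(ii) Lemma \ref{count} and \eqref{dual} give $L_r\leq L$ almost surely. The lower bound is trivial if $L\leq2$. Otherwise $d=L-1$ satisfies \eqref{condA} or \eqref{condB}. Put $s=n-r$. In the first case $r(N_d-s)\leq r+s-1\leq rs$, so $2N_{d-1}<N_d\leq2s$. In the second case
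\[
s\geq K^d-K+1=(K-1)(N_{d-1}-1)+1\geq N_{d-1}.
\]
Either way $\mu_{d-1}(\A^*)\leq N_{d-1}\leq s$, and \eqref{dual} gives $L_r(\A)\geq d$.
\end{proof}

Part (i) covers real data optimized over complex matrices $Q$, as in \cite{TCW}. We do not determine for which parameters each of the two values in (ii) occurs, but in general they cannot be reduced to one. Take $n=4$, $K=3$ and $r=1$, so that $L=2$. If $A_1,A_2,A_3$ represent left multiplication by the three quaternion units on $\R^4$, then $v,A_1v,A_2v,A_3v$ is a basis for every unit vector $v$. By compactness this persists for nearby tuples, so $L_1=1$ on a nonempty open set. On the open set where $A_1$ has a simple real eigenvalue, an eigenvector of $A_1^*$ shows that $\mu_1(\A^*)\leq3$, so $L_1\geq2$. For Gaussian real triples of size four, the sharp power of the condition number is thus $2$ with positive probability and $1$ with positive probability.

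\end{document}
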